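# A Sharp Analysis of Hoeffding's Inequality for the Adaptively Sampled Reward Estimates of Learning Automata

Claude

*Autonomous unpublished manuscript*

***Abstract*—The finite-time analysis of the Discretized Pursuit Automaton (DPA) ranks two actions by means of Hoeffding's two-sample inequality. That inequality assumes sample sizes fixed in advance, whereas a Learning Automaton (LA) chooses them from the responses it has seen. We ask how much of the inequality survives. Conditioned on the sample sizes it is false, even for the DPA. Without the conditioning, there is an asymptotically exact answer. Consider $k$ actions with Bernoulli responses, selected $n_1,\dots,n_k$ times. Let $\Pi_k(x)$ be the supremum, over all LA, Environments and $L>0$, of the probability that a signed sum of the $k$ estimation errors ever reaches $x/(2\sqrt L)$ while $\sum_i 1/n_i\le 1/L$. For fixed $k$ and $x\to\infty$, we prove that $\Pi_k(x)\sim Pr(\chi_k^2\ge x^2)$. For two actions this is precisely Hoeffding's bound $e^{-x^2/2}$, so that adaptivity uses up all of the slack in that bound and, asymptotically, no more. For $k\ge3$ the bound fails by a factor of order $x^{k-2}$. We also prove that, as $k\to\infty$, $\Pi_k(\mu\sqrt k)$ passes from 1 to 0 at $\mu=1.0854\ldots$, a value determined by Shepp's optimal stopping constant.**

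Keywords *Learning automaton, Pursuit algorithms, DPA, Hoeffding's inequality, Adaptive sampling*

## I. Introduction

A Learning Automaton (LA) [2] repeatedly selects an action and receives a random reward or penalty from an Environment. Its aim is to find the action that is rewarded most often.

**Pursuit schemes:** The Pursuit algorithms of Thathachar and Sastry [3] keep a running estimate of each reward probability and shift probability mass towards the action with the largest estimate. The Discretized Pursuit Automaton (DPA) of Oommen and Lanctot [4] does so in steps of a fixed size. Analyses of these schemes need to know when the estimates can be trusted to rank the actions correctly.

**Ranking two actions:** Suppose that two reward probabilities differ by $H$, and that the actions are sampled $n_1$ and $n_2$ times, with both numbers fixed in advance. Hoeffding [5] bounds the probability of a wrong ranking by $e^{-2H^2I}$, where $I=(1/n_1+1/n_2)^{-1}$. The quantity $I$ suits Pursuit schemes, which sample the leader much more often than its rivals. Zhang, Jiao, Oommen and Granmo [1] use this bound to determine the learning period of the DPA.

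**The question:** In an LA, the counts $n_1$ and $n_2$ depend on the very responses that are being averaged. An automaton can abandon an action while its estimate is poor, and then sample another until that estimate is flattering. By how much can such behavior inflate the probability of a wrong ranking? We determine the worst case asymptotically, for two actions and for signed sums of any fixed number of estimates.

## II. Proof Methodologies for Adaptively Sampled Estimates

### A. Prior Results

Pursuit schemes are analyzed in [1], [6]–[8]. The usual approach first forces a minimum number of selections of every action. The two-sample inequality enters in [8] and [1].

For normal responses, Robbins and Siegmund [9] showed that $I$ times the difference of the two estimates is a Brownian motion with drift on the clock $I$. They require the sampling rule to be invariant under a common shift of all the responses. For two-stage clinical trials, the worst inflation of the error probability was computed in [10], and in [11] when the allocation may also change.

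For arbitrary sampling rules, the closest results are the multi-action deviation inequalities of Magureanu, Combes and Proutiere [12] and of Kaufmann and Koolen [13]. These have explicit constants and control a larger event than ours. Their thresholds for confidence $1-\delta$ exceed $\ln(1/\delta)$ by terms of order $\ln\ln(1/\delta)$, besides terms involving the counts or the horizon. They therefore identify the exponent of our problem, but not the factor in front of it. The bias and risk of individual estimates are studied in [14]. To our knowledge, the worst case over all fully sequential rules has not been determined.

### B. Complexity of the Problem

In standardized units, Hoeffding's bound is $e^{-x^2/2}$, which exceeds the normal tail by a factor of order $x$. This is the "missing factor" of Talagrand [15]. A mixture of exponential martingales [16] can accommodate the unknown allocation between two actions, but it costs a further factor of order $x$. To remove that cost, the missing factor has to be recovered for adaptively collected data. Doing so must use the fact that the LA cannot see future responses (Section VII).

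### C. Goal and Contributions of this Paper

For Bernoulli responses, we establish the following.

- The conditional inequality used in [1] fails for the DPA (Proposition 1).
- For a fixed number $k$ of estimates, the worst-case tail is asymptotic to the $\chi^2_k$ tail (Theorem 1).
- The window of sample sizes derived in [1] is nevertheless valid as the error probability tends to zero. It holds for every LA and for all times at once, and in that generality it is asymptotically sharp (Corollary 1).
- As $k\to\infty$, the worst-case standardized error has a sharp threshold at $1.0854\ldots\times\sqrt k$ (Theorem 2).

## III. Notations and a Brief Review of the DPA

- $\alpha_1,\dots,\alpha_r$: the actions, with reward probabilities $d_1,\dots,d_r\in[0,1]$.
- $X_{i,j}$: the response to the $j$-th selection of $\alpha_i$, equal to 1 for a reward and 0 for a penalty. These are independent, with $E[X_{i,j}]=d_i$.
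- $n_i(t)$, $\hat d_i(t)$: the number of selections of $\alpha_i$ up to time $t$, and the mean of its responses.
- $I(t)=\big(\sum_{i\le k}1/n_i(t)\big)^{-1}$: the *information* in the first $k$ estimates. It is zero until each of these actions has been selected.
- $Q_k(x)=Pr(\chi^2_k\ge x^2)$, with $Q_0=0$. For fixed $k\ge1$, as $x\to\infty$,

$$Q_k(x)\sim\frac{x^{k-2}e^{-x^2/2}}{2^{k/2-1}\Gamma(k/2)},\qquad\text{and}\qquad Q_2(x)=e^{-x^2/2}. \tag{1}$$

By an *automaton* we mean any rule that selects the next action from the past actions, the past responses, and an auxiliary random variable independent of the $X_{i,j}$.

The DPA is one such rule. It initializes its estimates by selecting each action $n_0\ge1$ times. It then draws actions from a probability vector $(p_i(t))$, which starts uniform. After a reward, each action other than the one with the largest estimate loses mass $\Delta=1/(rN)$, if it has any, and the leader receives that mass. A penalty leaves the vector unchanged. Ties may be broken in any way.

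For signs $c_1,\dots,c_k\in\{-1,1\}$ and $\varepsilon,L>0$, consider the event

$$\mathcal E=\Big\{\exists t:\ I(t)\ge L\ \text{ and }\ \sum_{i\le k}c_i\big(\hat d_i(t)-d_i\big)\ge\varepsilon\Big\},\qquad x=2\varepsilon\sqrt L. \tag{2}$$

For one deterministic set of counts with $I\ge L$, Hoeffding's inequality bounds the probability of such a deviation by $e^{-x^2/2}$. We define $\Pi_k(x)$ as the supremum of $Pr(\mathcal E)$ over all $r\ge k$, Environments, automata, signs, and pairs $(\varepsilon,L)$ with the given $x$.

Taking $k=2$, $(c_1,c_2)=(-1,1)$ and $\varepsilon=H=d_1-d_2>0$ makes $\mathcal E$ the event that $\hat d_2(t)\ge\hat d_1(t)$ at some time when $I(t)\ge L$.

## IV. Previous Analysis of the Ranking Probability

For two actions, Section V-A of [1] uses the inequality

$$Pr\big(\hat d_1(t)\le\hat d_2(t)\mid n_1(t)=n\big)\le\exp\Big(-\frac{2H^2}{n^{-1}+(t-n)^{-1}}\Big). \tag{3}$$

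Requiring the right side to be at most $\delta$ gives a window of admissible values of $n$, Eq. (10) of [1]. This window is the condition $I(t)\ge\ln(1/\delta)/(2H^2)$.

**The gap in the argument:** Conditioning on $n_1(t)$ changes the distribution of the responses.

**Proposition 1.** *Consider the two-action DPA with any $N$ and $n_0$. Let $0<d_2<d_1<1$, with $n_0d_2$ not an integer. For $n=n_0$, the left side of Eq. (3) tends to 1 as $t\to\infty$, while the right side tends to $e^{-2H^2n_0}$.*

*Proof.* After the initialization, the events $\{n_1(t)=n_0\}$ decrease to $\mathcal A=\{n_1(\infty)=n_0\}$. This event has positive probability. Indeed, it occurs if the initialization gives only penalties to $\alpha_1$ and only rewards to $\alpha_2$, and the next $N$ iterations select and reward $\alpha_2$. For then $p_1=0$ and $\hat d_1=0<\hat d_2$ forever.

Almost surely on $\mathcal A$, the estimate $\hat d_1$ is a constant different from $d_2$, and $\hat d_2(t)\to d_2$. If $\hat d_1>d_2$, then $\alpha_1$ eventually leads, so $p_1$ reaches 1 and $\alpha_1$ is selected again. This is impossible on $\mathcal A$. Hence, almost surely on $\mathcal A$, $\hat d_1<\hat d_2(t)$ for all large $t$. ∎

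It is natural to move the condition on the counts inside the probability, as in Eq. (2). Even then, Hoeffding's bound does not hold verbatim.

**Example 1.** Let $d_1=d_2=1/2$, $(c_1,c_2)=(-1,1)$, $\varepsilon=1/2$ and $L=0.9$. Select each action once. If $\alpha_1$ is penalized, select $\alpha_2$ forever. Otherwise, select $\alpha_1$ forever. By recurrence of the simple random walk, $\mathcal E$ occurs almost surely when the first response of $\alpha_1$ is a penalty or that of $\alpha_2$ is a reward. Thus $Pr(\mathcal E)\ge3/4$, whereas $e^{-2\varepsilon^2L}<0.64$.

## V. The Proposed Analysis

**Theorem 1.** *Fix $k\ge1$.*

1. *For every $x>0$, $\ \Pi_k(x)\ge Q_k(x)-Q_{k-1}(x)$.*
2. *As $x\to\infty$, $\ \Pi_k(x)=(1+o(1))\,Q_k(x)$.*

*In particular, $\Pi_2(x)\sim e^{-x^2/2}$, and $\Pi_2(x)\le Ce^{-x^2/2}$ for all $x>0$, with an absolute constant $C$.*

**Corollary 1.** *Let $\alpha_m$ be the unique optimal action among $r\ge2$ actions. For $j\ne m$, put $H_j=d_m-d_j$ and $I_j(t)=(1/n_m(t)+1/n_j(t))^{-1}$. As $\delta\to0$, uniformly over all automata and Environments,*

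$$Pr\Big(\exists t,\ \exists j\ne m:\ I_j(t)\ge\frac{\ln((r-1)/\delta)}{2H_j^2}\ \text{ and }\ \hat d_j(t)\ge\hat d_m(t)\Big)\le(1+o(1))\,\delta .$$

*For $r=2$, the supremum of the left side is $(1+o(1))\delta$.*

The upper bound follows by applying Theorem 1 with $k=2$ to each pair $(m,j)$. Sharpness is shown in Section V-A.

For the DPA, the corollary has the following meaning. Outside an event of probability $(1+o(1))\delta$, once all the $I_j$ have reached their thresholds, $\alpha_m$ leads forever. From then on, $p_m(t)$ is nondecreasing and reaches 1 within $rN$ further rewards. Whether the thresholds are reached depends on the resolution $N$.

For the second theorem, let $f(s)=\int_0^\infty e^{s\lambda-\lambda^2/2}d\lambda$. Shepp's constant [18], $\kappa=0.8399\ldots$, is the positive solution of $\kappa=(1-\kappa^2)f(\kappa)$.

**Theorem 2.** *Let $\mu_*=2\sqrt{1-\kappa^2}=1.0854\ldots$. As $k\to\infty$, $\Pi_k(\mu\sqrt k)\to1$ for fixed $0<\mu<\mu_*$, and $\Pi_k(\mu\sqrt k)\to0$ for fixed $\mu>\mu_*$.*

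**Conventions for the proofs.** Replacing $X_{i,j}$ by $1-X_{i,j}$ where necessary, we take all $c_i=1$. Responses of actions beyond the first $k$ are treated as part of the auxiliary variable. Put

$$\xi_{i,j}=2(X_{i,j}-d_i),\qquad S_i(n)=\sum_{j\le n}\xi_{i,j},\qquad y(t)=\sum_{i\le k}\frac{S_i(n_i(t))}{n_i(t)},\qquad \eta=2\varepsilon .$$

Then $x=\eta\sqrt L$ and $\mathcal E=\{\tau<\infty\}$, where $\tau$ is the first time at which $I\ge L$ and $y\ge\eta$.

We use two standard facts. By Hoeffding's lemma [5], a centered variable $\zeta$ lying in an interval of length 2 satisfies $E[e^{\lambda\zeta}]\le e^{\lambda^2/2}$. By Ville's inequality, a nonnegative supermartingale started at 1 ever reaches $K$ with probability at most $1/K$. For sums $S(n)$ of independent variables of this kind, and $b,n_*>0$, these give

$$Pr\big(\exists n\ge n_*:\ S(n)/n\ge b\big)\le e^{-n_*b^2/2}. \tag{4}$$

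### A. The Lower Bound: A Counter Automaton

Fix $x$ and let $L\to\infty$, so that $\varepsilon\to0$. Take $d_i=1/2$ for $i<k$, and $d_k=1/2-\varepsilon$. For $i=1,\dots,k-1$ in turn, select $\alpha_i$ until the simple random walk $S_i$ reaches $\lceil x\sqrt L\rceil$. Let $\nu_i$ be the number of selections that this takes. Afterwards, select $\alpha_k$ forever.

Put $U_L=\sum_{i<k}L/\nu_i$. The first $k-1$ actions contribute at least $xU_L$ to $\sqrt L\,y$. Hence $\mathcal E$ contains the event

$$\Big\{U_L<1,\ \ \exists n\ge\frac L{1-U_L}:\ \frac{\sqrt L\,S_k(n)}{n}\ge x(1-U_L)\Big\}.$$

Let $G_1,\dots,G_k$ be independent standard normal variables. The first passage time of Brownian motion to the level $x$ has the law of $x^2/G_1^2$, so $U_L$ converges in law to $U=\sum_{i<k}G_i^2/x^2$. By Donsker's theorem and independence,

$$\liminf_{L\to\infty} Pr(\mathcal E)\ge Pr\Big(U<1,\ \ \exists s>\frac1{1-U}:\ \frac{W(s)}s>x(1-U)\Big),$$

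where $W$ is a Brownian motion independent of $U$. By time inversion and the reflection principle, the second condition has conditional probability $Pr(G_k^2>x^2(1-U)\mid U)$. The right side therefore equals

$$Pr\Big(\sum_{i<k}G_i^2<x^2<\sum_{i\le k}G_i^2\Big)=Q_k(x)-Q_{k-1}(x).$$

This proves part 1 of Theorem 1. By Eq. (1), it also gives the lower bound in part 2.

For $k=2$ and $c_1=-1$, this Environment has $d_1-d_2=\varepsilon$, so that $\mathcal E$ is the event of a wrong ranking. This proves the last assertion of Corollary 1. The automaton is a simple counter: it plays $\alpha_1$ until penalties outnumber rewards by $\lceil 2HL\rceil$, and then changes to $\alpha_2$.

### B. Two Lemmas

In this subsection and the next, $x$ is large and

$$\rho=x^{-1/5},\qquad \gamma=(\ln x)^{-2}.$$

Constants $C$ and $o(1)$ terms may depend on $k$, but not on the automaton, the Environment, $\eta$ or $L$.

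Let $\psi_i(\lambda)=\ln E[e^{\lambda\xi_{i,1}}]$ and $D_i(\lambda)=\lambda^2/2-\psi_i(\lambda)\ge0$. Tilting the responses of $\alpha_i$ by $e^{\lambda\xi}$ changes its reward probability to a value that we denote by $d_i(\lambda)$. The first lemma states that Hoeffding's lemma is nearly tight only for small tilts of nearly fair coins.

**Lemma 1.** *If $\lambda>0$, $\rho\le1/20$ and $D_i(\lambda)\le\rho^2\lambda^2$, then $\lambda\le32\rho$ and $|2d_i(\lambda)-1|\le36\rho$.*

*Proof.* If $d_i\in\{0,1\}$, then $D_i(\lambda)=\lambda^2/2$, which is excluded. Otherwise $2d_i(s)-1=\tanh(s+s_0)$ for a constant $s_0$, and $\psi_i''(s)=1-\tanh^2(s+s_0)$. Hence

$$D_i(\lambda)=\int_0^\lambda(\lambda-s)\tanh^2(s+s_0)\,ds .$$

The weight $\lambda-s$ has integral at least $3\lambda^2/32$ over each of $[0,\lambda/4]$ and $[\lambda/2,3\lambda/4]$. Each interval therefore contains a point with $\tanh^2(s+s_0)\le32\rho^2/3$, and so with $|s+s_0|\le4\rho$. The two points are at least $\lambda/4$ apart. Thus $\lambda\le32\rho$ and $|\lambda+s_0|\le36\rho$. ∎

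The second lemma recovers the missing factor, with its exact constant. Comparison with a perturbed heat kernel is a known device for controlled martingales; see [17].

**Lemma 2.** *Fix $C_0$. Let $(\mathcal G_j)$ be a filtration, let $Z_0$ be deterministic, and let*

$$Z_j=Z_{j-1}+h_j(\zeta_j-g_j),\qquad A_j=\sum_{l\le j}h_l^2,$$

*where $h_j,g_j$ are $\mathcal G_{j-1}$-measurable and $\zeta_j$ is $\mathcal G_j$-measurable. Assume that:*

- *whenever $h_j\ne0$, the variable $\zeta_j$ is conditionally centered, lies conditionally in an interval of length 2, and satisfies $|\zeta_j-g_j|\ge1-C_0\rho$;*
- *$h_j^2\le C_0\rho^2/x^2$ for all $j$, and $\sum_jg_j^2\le C_0\rho\ln^2x$.*

*Then, for every constant $A_*\ge1-C_0\rho$ and every stopping time $\sigma$,*

$$E\Big[e^{-x|Z_\sigma|-x^2(A_\sigma-A_*)/2};\ \sigma<\infty,\ A_\sigma\ge A_*\Big]\le(1+o(1))\frac{\sqrt{2/\pi}}{x},$$

*where the $o(1)$ term depends only on $C_0$ and $x$.*

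*Proof.* Let $s_*=\gamma/x^2$. For $T\ge A_*$, define

$$F^T_j=(T-A_j)^{-(1-\gamma)/2}\exp\Big(-\frac{Z_j^2}{2(1+\gamma)(T-A_j)}-\frac1\gamma\sum_{l\le j}g_l^2\Big)$$

if $T-A_j\ge s_*$, and $F_j^T=0$ otherwise.

We claim that $F^T$ is a supermartingale. It suffices to consider a step with $h=h_j\ne0$ and $s'=T-A_j\ge s_*$. Write $s=s'+h^2$, $Z=Z_{j-1}$, $\zeta=\zeta_j$, $g=g_j$ and $b=Zh/((1+\gamma)s')$. Then

$$Z_j^2\ge Z^2+2Zh(\zeta-g)+(1-C_0\rho)^2h^2,$$

$$E\big[e^{-b(\zeta-g)}\mid\mathcal G_{j-1}\big]\le e^{b^2/2+bg}\le e^{(1+\gamma/2)b^2/2+g^2/\gamma}.$$

Using also $\ln(s/s')\le h^2/s'$, we obtain

$$\ln\frac{E[F_j^T\mid\mathcal G_{j-1}]}{F^T_{j-1}}\le\frac{h^2}{2s'}\Big[1-\gamma-\frac{(1-C_0\rho)^2}{1+\gamma}\Big]+\frac{Z^2h^2}{2(1+\gamma)s'}\Big[\frac{1+\gamma/2}{(1+\gamma)s'}-\frac1s\Big].$$

For large $x$, the first bracket is negative because $\rho=o(\gamma^2)$. The second is negative because $s/s'-1\le C_0\rho^2/\gamma=o(\gamma)$. This proves the claim, and hence

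$$E[F_\sigma^T;\ \sigma<\infty]\le F_0^T\le1+o(1). \tag{5}$$

Since $s_*^{\gamma/2}\to1$ and $\gamma^{-1}\rho\ln^2x\to0$, we have

$$F_\sigma^T\ge(1-o(1))\,s^{-1/2}e^{-Z_\sigma^2/(2s)}\qquad\text{whenever } s=T-A_\sigma\ge s_* .$$

Moreover, for every real $Z$,

$$\int_{s_*}^\infty s^{-1/2}e^{-x^2s/2-Z^2/(2s)}ds\ge\big(\sqrt{2\pi}-2\sqrt\gamma\big)\frac{e^{-x|Z|}}x .$$

Indeed, the integral over $(0,\infty)$ equals $\sqrt{2\pi}\,e^{-x|Z|}/x$, and the integrand is at most $s^{-1/2}e^{-x|Z|}$.

Multiply Eq. (5) by $e^{-x^2(T-A_*)/2}$ and integrate over $T\ge A_*$. The right side becomes $(2+o(1))/x^2$. The left side is at least $(\sqrt{2\pi}-o(1))/x$ times the expectation in the lemma. ∎

### C. The Upper Bound

We prove that $\Pi_k(x)\le(1+o(1))Q_k(x)$ by induction on $k$. On $\{\tau<\infty\}$, evaluate $n_i$, $S_i$, $I$ and $y$ at time $\tau$, and put

$$w_i=I/n_i,\qquad v=I/L\ge1,\qquad z=\sqrt L\,(y-\eta)\ge0 .$$

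The weights $w_i$ sum to 1. Let $\mathcal R=\{\tau<\infty,\ \min_iw_i\ge x^{-3/2}\}$. For $k=1$ we have $\mathcal R=\mathcal E$, so Step 1 is not needed, and the integrals in Step 2 are evaluations at a single point.

**Step 1: Extremely unequal counts are negligible.** Let $k\ge2$. By symmetry, it suffices to treat the event $\{\tau<\infty,\ w_k<x^{-3/2}\}$. On this event, $j=\lfloor x^2L/n_k\rfloor$ lies between 0 and $\sqrt x$. For each such $j$, define

$$V_j=\sup_{n\ge x^2L/(j+1)}\sqrt L\,\big(S_k(n)/n\big)^+ .$$

By Eq. (4), $Pr(V_j>b)\le e^{-b^2x^2/(2(j+1))}$. Consequently,

$$Pr(V_j>x/2)\le e^{-x^2},\qquad E[e^{xV_j}]\le1+\sqrt{2\pi(j+1)}\,e^{(j+1)/2}. \tag{6}$$

For the value of $j$ that occurs, the first $k-1$ actions have information at least $L/(1-j/x^2)$ at time $\tau$. They also contribute at least $x-V_j$ to $\sqrt L\,y$.

Condition on the entire response sequence of $\alpha_k$. The rule is still an automaton for the other actions. If $V_j\le x/2$, the conditional probability of the event just described is therefore at most $\Pi_{k-1}(x_j)$, where

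$$x_j=\frac{x-V_j}{\sqrt{1-j/x^2}}\in[x/2,\,2x].$$

We have

$$\frac{x_j^2}2\ge x(x-V_j)-\frac{x^2}2\Big(1-\frac j{x^2}\Big)=\frac{x^2}2+\frac j2-xV_j .$$

The induction hypothesis, Eq. (1) and Eq. (6) thus bound the contribution of $j$ by $C\sqrt{j+1}\,x^{k-3}e^{-x^2/2}$. Summing over $j\le\sqrt x$ gives

$$Pr(\mathcal E\setminus\mathcal R)\le Cx^{k-9/4}e^{-x^2/2}=o(Q_k(x)). \tag{7}$$

**Step 2: Mixing over the allocations.** Let $\Sigma=\{a:\ a_i>0,\ \sum_ia_i=1\}$, with the measure $da=da_1\cdots da_{k-1}$. For $a\in\Sigma$, put $\lambda_i=\eta a_i$. Let $Pr_a$ and $E_a$ refer to the same automaton in the Environment with reward probabilities $d_i(\lambda_i)$. The likelihood ratio at time $\tau$ is

$$M_a=\exp\sum_i\big(\lambda_iS_i-n_i\psi_i(\lambda_i)\big).$$

Thus $E[M_aY]=E_a[Y]$ for every $Y\ge0$ that is determined by time $\tau$ and vanishes on $\{\tau=\infty\}$.

Put $\Lambda_a=\sum_in_iD_i(\lambda_i)\ge0$, and write $a=w+u$. Since $\sum_iw_iS_i=Iy$ and $\sum_ia_i^2n_i=I(1+\sum_iu_i^2/w_i)$, we have

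$$\ln M_a-\Lambda_a=xvz+\frac{x^2v}2+\eta\sum_iu_iS_i-\frac{x^2v}2\sum_i\frac{u_i^2}{w_i}. \tag{8}$$

Let $B$ be the random ellipsoid of points $w+u$ with $\sum_iu_i=0$ and $x^2v\sum_iu_i^2/w_i\le\ln^2x$. On $\mathcal R$, every $a\in B$ satisfies

$$|a_i/w_i-1|\le x^{-1/4}\ln x. \tag{9}$$

In particular, $B\subset\Sigma$.

Exponentiate Eq. (8) and integrate over $B$. Because $B$ is symmetric under $u\mapsto-u$, dropping the term that is linear in $u$ can only decrease the integral. In the coordinates $u_1,\dots,u_{k-1}$, the form $\sum_iu_i^2/w_i$ has determinant $1/(w_1\cdots w_k)$. Hence, on $\mathcal R$,

$$\int_BM_ae^{-\Lambda_a}da\ge(1-o(1))\,e^{xz+x^2v/2}\Big(\frac{2\pi}{x^2v}\Big)^{(k-1)/2}\sqrt{w_1\cdots w_k}.$$

Define

$$Y_a=\mathbf 1_{\mathcal R}\,\mathbf 1_{\{a\in B\}}\,v^{(k-1)/2}\,e^{-xz-x^2(v-1)/2-\Lambda_a}.$$

Rearranging the last inequality, using Eq. (9), and taking expectations gives

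$$Pr(\mathcal R)\le(1+o(1))\frac{x^{k-1}e^{-x^2/2}}{(2\pi)^{(k-1)/2}}\int_\Sigma\frac{E_a[Y_a]}{\sqrt{a_1\cdots a_k}}\,da. \tag{10}$$

In Step 3 we show that, uniformly in $a$,

$$E_a[Y_a]\le(1+o(1))\frac{\sqrt{2/\pi}}{x}. \tag{11}$$

Since $\int_\Sigma(a_1\cdots a_k)^{-1/2}da=\pi^{k/2}/\Gamma(k/2)$, Eqs. (10), (11) and (1) give $Pr(\mathcal R)\le(1+o(1))Q_k(x)$. Together with Eq. (7), this completes the induction.

**Step 3: Proof of Eq. (11).** Fix $a$. By Eq. (9), $Y_a=0$ unless all $a_i\ge x^{-3/2}/2$, so we assume this. For large $x$ we have $Y_a\le1$, and $Y_a\le e^{-x/3}$ when $v>1+1/x$. We may therefore restrict attention to

$$\mathcal R_a=\mathcal R\cap\{a\in B,\ v\le1+1/x\}.$$

On this event, Eq. (9) gives $n_i^-\le n_i\le n_i^+$, where

$$n_i^-=\lceil(1-\rho)L/a_i\rceil,\qquad n_i^+=\lfloor(1+\rho)L/a_i\rfloor .$$

Suppose first that $D_i(\lambda_i)>\rho^2\lambda_i^2$ for some $i$. On $\mathcal R_a$ we then have $\Lambda_a\ge\rho^2x^2a_i/2\ge x^{1/10}/4$, and Eq. (11) follows.

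Otherwise, Lemma 1 applies to every $i$. It gives $\eta=\sum_i\lambda_i\le C\rho$, and hence $1/L\le C\rho^2/x^2$. It also shows that, under $Pr_a$, the independent centered variables

$$\zeta_{i,j}=\xi_{i,j}-\psi_i'(\lambda_i)=2\big(X_{i,j}-d_i(\lambda_i)\big)$$

satisfy $|\zeta_{i,j}|\ge1-36\rho$. We now construct a process of the kind in Lemma 2, in two stages.

*First stage.* Start from $Z_0=\sqrt L\,(\sum_i\psi_i'(\lambda_i)-\eta)$. Reveal the first $n_i^-$ responses of each action, one at a time. For a response of $\alpha_i$, use the corresponding $\zeta_{i,j}$, with $h=\sqrt L/n_i^-$ and $g=0$. At the end of this stage,

$$Z=\sqrt L\Big(\sum_i\frac{S_i(n_i^-)}{n_i^-}-\eta\Big),\qquad A=A^0:=\sum_i\frac L{n_i^-}\in[1-\rho,\,2].$$

*Second stage.* Run the automaton from its beginning, with one step per iteration. If it selects an action $\alpha_i$, $i\le k$, whose current count $n$ satisfies $n_i^-\le n<n_i^+$, take

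$$h=\frac{\sqrt L}{n+1},\qquad g=\frac1n\sum_{l\le n}\zeta_{i,l},\qquad\zeta=\zeta_{i,n+1}.$$

The increment $h(\zeta-g)$ is exactly the change in $\sqrt L\,S_i(n)/n$. At all other iterations, take $h=g=0$.

If a step with $|g|>\ln x/\sqrt{n_i^-}$ is ever due, freeze the process instead, by taking $h=g=0$ from then on. By Eq. (4), this happens with probability at most $2ke^{-(\ln x)^2/2}=o(1/x)$.

Let the filtration be generated by the auxiliary variable and the responses revealed so far in either stage. Every step with $h\ne0$ uses a response that has not been revealed before. Also,

$$n_i^-\ge L/2,\qquad h^2\le4/L,\qquad|g|\le\rho,\qquad\sum g^2\le\sum_i\frac{n_i^+-n_i^-}{n_i^-}\ln^2x\le3k\rho\ln^2x .$$

The hypotheses of Lemma 2 therefore hold, with $C_0$ depending only on $k$.

Let $\sigma$ be the step corresponding to iteration $\tau$. On $\mathcal R_a$, if the process has not been frozen, $Z_\sigma=z$ and

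$$A_\sigma=A^0+\sum_i\sum_{n=n_i^-}^{n_i-1}\frac L{(n+1)^2}.$$

Replacing $(n+1)^2$ by $n(n+1)$ makes the double sum telescope to $A^0-1/v$. The replacement increases the sum by at most $2A^0/L\le4/L$. Put $A_*=2A^0-1-4/L$, a constant that is at least $1-3\rho$. Then

$$0\le A_\sigma-A_*\le v-1+4/L .$$

Finally, $x^2/L=\eta^2=o(1)$, and $v^{(k-1)/2}=1+o(1)$ on $\mathcal R_a$. On the event considered, therefore,

$$Y_a\le(1+o(1))\,e^{-x|Z_\sigma|-x^2(A_\sigma-A_*)/2}.$$

Lemma 2 now gives Eq. (11). This completes the proof of Theorem 1, whose final bound follows from part 2 and $\Pi_2\le1$. ∎

### D. The Case of Many Actions

We now prove Theorem 2. The function $f$ and the square-root boundary below come from Shepp's solution [18] of the Brownian Chow–Robbins problem. The use of his value function as a majorant for random walks is due to Christensen and Fischer [19].

Put $\omega=1-\kappa^2$. Since $f'(s)=1+sf(s)$, we have $\omega f(\kappa)=\kappa$ and $\omega f'(\kappa)=1$. By convexity,

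$$\omega f(s)\ge s\quad\text{for all real }s. \tag{12}$$

**Above the threshold.** Let $x=\mu\sqrt k$ with $\mu>2\sqrt\omega$. Define $\beta>0$ by $\mu\sqrt\omega=2\omega+3\beta$, and put

$$b=\sqrt{\omega kL},\qquad J_i(n)=\frac{b\,(S_i(n)-b)}n .$$

On $\mathcal E$, at time $\tau$,

$$\sum_iJ_i(n_i)\ge b\eta-b^2/L=(\omega+3\beta)k. \tag{13}$$

The process

$$V_i(n)=\omega b\int_0^\infty e^{\lambda(S_i(n)-b)-\lambda^2n/2}d\lambda$$

is a nonnegative supermartingale with $V_i(0)=\omega$. By Eq. (12), $V_i(n)\ge J_i(n)$ for $n\ge1$.

The variables $J_i^*=\sup_nJ_i(n)$ are independent. Ville's inequality with $\lambda=2s/b$ gives $Pr(J_i^*>s)\le e^{-2s}$ for $s>0$. Choose $K>0$ with $e^{-2K}\le\beta$. By Chebyshev's inequality, $\sum_i(J_i^*-K)^+\le\beta k$ with probability $1-O(1/k)$, uniformly in the Environment and in $L$.

Since $J_i\le\min(V_i,K)+(J_i^*-K)^+$, Eq. (13) then forces $\sum_i\min(V_i,K)\ge(\omega+2\beta)k$. Choose $\theta>0$ with $(1-\theta K)(\omega+2\beta)\ge\omega+\beta$, and consider

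$$\prod_{i\le k}\big(1+\theta\min\{V_i(n_i(t)),K\}\big).$$

This is a supermartingale, because at most one factor changes in each iteration. It starts at no more than $e^{\theta\omega k}$. Since $\ln(1+s)\ge s(1-s)$ for $s\ge0$, it reaches $e^{\theta(\omega+\beta)k}$ on the event in question. Hence

$$\Pi_k(\mu\sqrt k)\le e^{-\theta\beta k}+O(1/k)\to0 .$$

**Below the threshold.** Let $T$ be the first time at which a Brownian motion reaches $1+\kappa\sqrt s$. It is almost surely finite under zero drift and under every positive drift. Therefore

$$E\big[e^{\lambda\kappa\sqrt T-\lambda^2T/2}\big]=e^{-\lambda}\qquad(\lambda>0).$$

Integrating against $d\lambda$ and against $\lambda\,d\lambda$ gives $E[T^{-1/2}]=1/f(\kappa)=\omega/\kappa$ and $E[T^{-1}]=1/f'(\kappa)=\omega$.

Let $0<\mu<2\sqrt\omega$, and choose $\omega'>\omega$ with $\mu\sqrt{\omega'}<2\omega$. Take all $d_i=1/2$. Select each action in turn until $S_i(n)\ge b+\kappa\sqrt n$, and let $\nu_i$ be the resulting count. It is finite by the law of the iterated logarithm. Set $L=b^2/(\omega'k)$ and $\eta=\mu\sqrt{\omega'}\,k/b$, so that $x=\mu\sqrt k$.

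For fixed $k$ and $b\to\infty$, Donsker's theorem shows that the $\nu_i/b^2$ converge in law to independent copies $T_i$ of $T$. Thus

$$\Pi_k(\mu\sqrt k)\ge Pr\Big(\sum_i\frac1{T_i}<\omega'k,\ \ \sum_i\Big(\frac1{T_i}+\frac\kappa{\sqrt{T_i}}\Big)>\mu\sqrt{\omega'}\,k\Big).$$

The summands in the two sums have means $\omega$ and $2\omega$, respectively. By the law of large numbers, the right side tends to 1. ∎

## VI. Numerical Results

Table I evaluates the closed-form lower bounds of Theorem 1. For comparison, it includes the normal tail, which is the large-sample error probability for fair coins and fixed counts. Each entry is divided by Hoeffding's bound $e^{-x^2/2}$.

TABLE I: Error probabilities as multiples of Hoeffding's bound.

| $x$ | Fixed counts | Counter automaton, $k=2$ | Counter automaton, $k=3$ |
|---|---|---|---|
| 2 | 0.168 | 0.664 | 0.932 |
| 3 | 0.122 | 0.757 | 1.637 |
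| 4 | 0.094 | 0.811 | 2.380 |
| 5 | 0.077 | 0.846 | 3.143 |

At $x=3$, adaptivity already multiplies the two-action error probability by more than six. With three actions, it carries that probability past Hoeffding's bound.

## VII. Discussions on the Bounds

**Why two actions are critical.** Eq. (10) shows that each of the $k-1$ free coordinates of the allocation contributes a factor of order $x$. Eq. (11) returns a single factor of order $1/x$. These cancel exactly when $k=2$.

**The role of not seeing the future.** Suppose that $(n_1,n_2)$ could be chosen after both response sequences had been read. In the Brownian limit, time inversion turns the standardized error along the curve $I=L$ into $W_1(s)+W_2(1-s)$, for $0\le s\le1$. This is the process studied by Slepian [20]. Its maximum exceeds $x$ with probability asymptotic to $xe^{-x^2/2}/\sqrt{2\pi}$. Hence no bound that holds simultaneously for all pairs of counts with $I\ge L$ can yield Theorem 1.

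**The order of the limits.** For $1<\mu<\mu_*$, we have $Q_k(\mu\sqrt k)\to0$ but $\Pi_k(\mu\sqrt k)\to1$. The $\chi^2_k$ law is therefore not an upper bound uniformly in $k$.

**What is not determined.** We have not computed the best constant $C$ in Theorem 1; Example 1 shows that it exceeds 1. The proof also gives no useful numerical rate for the $o(1)$ term. Finally, the upper bounds apply to the DPA, but the lower bounds are approached by other automata. The DPA's own ranking probability may be smaller than the worst case.

## VIII. Conclusions

We have studied Hoeffding's inequality when the sample sizes are chosen by a Learning Automaton in a Bernoulli Environment. The conditional form used in the finite-time analysis of the DPA is false. The unconditional form holds for two actions up to an absolute constant, and the best factor tends to 1 as the error probability tends to zero. This justifies, asymptotically and for every LA, the window of sample sizes proposed in [1]. For any fixed number $k$ of estimates, the worst-case tail is asymptotic to that of $\chi^2_k$, and for large $k$ the threshold is set by Shepp's constant.

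## References

[1] X. Zhang, L. Jiao, B. J. Oommen, and O.-C. Granmo, "A conclusive analysis of the finite-time behavior of the discretized pursuit learning automaton," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 31, no. 1, pp. 284–294, 2020.

[2] K. S. Narendra and M. A. L. Thathachar, *Learning Automata: An Introduction*. Prentice Hall, 1989.

[3] M. A. L. Thathachar and P. S. Sastry, "Estimator algorithms for learning automata," in *Proc. Platinum Jubilee Conf. on Systems and Signal Processing*, Bangalore, 1986, pp. 29–32.

[4] B. J. Oommen and J. K. Lanctot, "Discretized pursuit learning automata," *IEEE Trans. Syst., Man, Cybern.*, vol. 20, pp. 931–938, 1990.

[5] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[6] K. Rajaraman and P. S. Sastry, "Finite time analysis of the pursuit algorithm for learning automata," *IEEE Trans. Syst., Man, Cybern. B*, vol. 26, pp. 590–598, 1996.

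[7] R. Martin and O. Tilak, "On ε-optimality of the pursuit learning algorithm," *J. Appl. Probab.*, vol. 49, pp. 795–805, 2012.

[8] X. Zhang, O.-C. Granmo, B. J. Oommen, and L. Jiao, "A formal proof of the ε-optimality of discretized pursuit algorithms," *Applied Intelligence*, vol. 44, pp. 282–294, 2016.

[9] H. Robbins and D. Siegmund, "Sequential tests involving two populations," *J. Amer. Statist. Assoc.*, vol. 69, pp. 132–139, 1974.

[10] M. A. Proschan and S. A. Hunsberger, "Designed extension of studies based on conditional power," *Biometrics*, vol. 51, pp. 1315–1324, 1995.

[11] A. C. Graf and P. Bauer, "Maximum inflation of the type 1 error rate when sample size and allocation rate are adapted in a pre-planned interim look," *Statistics in Medicine*, vol. 30, pp. 1637–1647, 2011.

[12] S. Magureanu, R. Combes, and A. Proutiere, "Lipschitz bandits: Regret lower bounds and optimal algorithms," in *Proc. COLT*, 2014.

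[13] E. Kaufmann and W. M. Koolen, "Mixture martingales revisited with applications to sequential tests and confidence intervals," *J. Mach. Learn. Res.*, vol. 22, 2021.

[14] J. Shin, A. Ramdas, and A. Rinaldo, "On the bias, risk and consistency of sample means in multi-armed bandits," arXiv:1902.00746, 2019.

[15] M. Talagrand, "The missing factor in Hoeffding's inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 31, pp. 689–702, 1995.

[16] H. Robbins, "Statistical methods related to the law of the iterated logarithm," *Ann. Math. Statist.*, vol. 41, pp. 1397–1409, 1970.

[17] S. N. Armstrong and O. Zeitouni, "Local asymptotics for controlled martingales," *Ann. Appl. Probab.*, vol. 26, pp. 1467–1494, 2016.

[18] L. A. Shepp, "Explicit solutions to some problems of optimal stopping," *Ann. Math. Statist.*, vol. 40, pp. 993–1010, 1969.

[19] S. Christensen and S. Fischer, "On the $S_n/n$ problem," *J. Appl. Probab.*, vol. 59, pp. 571–583, 2022.

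[20] D. Slepian, "First passage time for a particular Gaussian process," *Ann. Math. Statist.*, vol. 32, pp. 610–612, 1961.
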